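# On Controlling Regular XOR Boolean Networks from One Node: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-$k$-XOR-BN is a Boolean network (BN) in which each node takes the XOR of $k$ nodes and is an input of $k$ nodes. Fok, Sun, Akutsu and Ching proved by ring theory that, for every $m\ge 2$ and every odd $k\in[3,2^m-1]$, some $2^m$-node $k$-$k$-XOR-BN is controllable from one node. Firstly, we prove this theorem in a few lines, using a network for which two time steps amount to a cyclic shift. The proof uses no polynomials and no case distinction, and it works whenever the number of nodes is divisible by $4$. Secondly, by a separate and longer argument, we show that for all integers $n>k\ge2$, some $n$-node $k$-$k$-XOR-BN is controllable from one node. This answers a question of the same authors. As in their work, self-loops are allowed.

**Keywords:** Boolean Networks, Controllability, Control Nodes, XOR Functions, Regular Digraphs

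## 1 Introduction

Boolean networks (BNs) go back to Kauffman's model of gene regulation [4]. Since intervening at a node is costly, one would like to steer a BN between any two states while acting on as few nodes as possible. This is the minimal controllability problem.

Several papers treat this problem for $k$-$k$-XOR-BNs and ask how few control nodes a well-chosen $n$-node network needs. Sun, Ching and Akutsu [5, Theorem 3] showed that $k+1$ suffice when $k\ge3$ is odd and $k+1$ divides $n$. Fok, Sun, Akutsu and Ching [1, Theorem 4.8] obtained the bound $k-1$ for all $n>k\ge2$. They also showed that one control node suffices when $n=2^m\ge4$ and $k\in[3,n-1]$ is odd [1, Theorem 4.39], and asked whether one suffices for all $n>k\ge 2$. Fok, Wong and Ching [2] then settled three more families: $k=n-1$ with $n$ odd, $k=3$ with $3\nmid n$, and $k=4$.

However, the only proof of [1, Theorem 4.39] that we know of is the original one, which takes place in the ring $F_2[t]/\langle t^{2^m}+1\rangle$. It uses the factorization $t^{2^m}+1=(t+1)^{2^m}$ and Bézout's identity to show that a certain element is a unit. It then determines a minimal polynomial, counts dimensions, and translates the result back to matrices, with different networks for $k\equiv1$ and $k\equiv3\pmod 4$.

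This paper has two parts. In the first, we avoid all of these steps by choosing a different network (Theorem 3.1). We start from a directed cycle, pair each node with the opposite node, and raise the degree by joining whole pairs to whole pairs. The effect of the added edges cancels after two time steps, and controllability follows directly.

The closest earlier argument is the first case in the proof of [2, Theorem 3.15], which concerns $k=4$. With $P$ the cyclic shift and $4\mid n$, it uses the matrix $B=I+P+P^2+P^{n/2+2}$ and the identity $B^2+I=P^2$. Our matrix for $k=3$ is $B+I$, so this instance of the construction and of the cancellation is due to [2]. That proof recovers $P$ by subtracting the even powers of $P$. This requires every exponent other than $1$ to be even, which leaves room for at most $n/2+1$ terms. We use instead the fact that the network shifts the sums of paired nodes in a single step, and so reach every degree below $n$.

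In the second part, we adapt the pairing to answer the question of [1] affirmatively (Theorem 4.4). The first part does not depend on the second. Table 1 lists the results.

**Table 1.** Parameters for which we construct an $n$-node $k$-$k$-XOR-BN controllable from one node.

| Result | Parameters | Role |
|---|---|---|
| Theorem 3.1 | $n$ divisible by $4$, $k<n$ odd | Short proof of [1, Theorem 4.39] |
| Corollary 3.3 | $n$ divisible by $4$, $1\le k<n$ | Removes the parity condition |
| Theorem 4.4 | $n>k\ge2$ | Answers the question of [1] |

Section 2 fixes the notation. Section 3 contains the short proof, Section 4 treats the other values of $n$, and Section 5 concludes.

## 2 Preliminaries

We identify XOR with addition in the field $F_2$. An XOR-BN with nodes $x_0,\dots,x_{n-1}$ is described by a matrix $A\in F_2^{n\times n}$, where $A_{ji}=1$ means that there is an edge from $x_i$ to $x_j$. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard unit vectors. With $x_0$ as the only control node, the state evolves by
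$$\mathbf x(t+1)=A\mathbf x(t)+u(t)\,\mathbf e_0,$$
where the control signals $u(t)\in F_2$ may be chosen freely.

**Definition 2.1.** The BN is *controllable from $x_0$* if, for all $\mathbf a,\mathbf b\in F_2^n$, some control signals lead from $\mathbf x(0)=\mathbf a$ to $\mathbf x(T)=\mathbf b$ for some $T\ge0$. The matrix $A$ is *$k$-regular*, and the BN is a *$k$-$k$-XOR-BN*, if every row and every column of $A$ contains exactly $k$ ones.

Write
$$W=W(A):=\operatorname{Span}\{A^t\mathbf e_0:t\ge0\}.$$
This is the smallest subspace that contains $\mathbf e_0$ and is mapped into itself by $A$. The next lemma is one direction of Kalman's criterion [3] (see also [1, Theorem 4.3]).

**Lemma 2.2.** *If $W=F_2^n$, then the BN is controllable from $x_0$.*

**Proof:** Choose $T$ such that $\mathbf e_0,\dots,A^{T-1}\mathbf e_0$ span $F_2^n$. Then $\mathbf x(T)=A^T\mathbf a+\sum_{t<T}u(t)A^{T-1-t}\mathbf e_0$ takes every value as the signals vary. ∎

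## 3 Networks Whose Size Is a Multiple of Four

Taking $n=2^m$ with $m\ge2$ in the following theorem gives [1, Theorem 4.39].

**Theorem 3.1.** *Let $n$ be a positive multiple of $4$ and let $k\in[1,n-1]$ be odd. Then some $n$-node $k$-$k$-XOR-BN is controllable from one node.*

**Proof:** Write $n=2h$ and $k=2r+1$, so that $h$ is even and $r+1\le h$. With subscripts modulo $n$, put
$$\mathbf d_i:=\mathbf e_i+\mathbf e_{i+h},\qquad \mathbf q_i:=\sum_{j=2}^{r+1}\mathbf d_{i+j},$$
and define $A$ by
$$A\mathbf e_i:=\mathbf e_{i+1}+\mathbf q_i. \tag{1}$$
Thus $x_i$ is an input of $x_{i+s}$ for $s=1,\dots,r+1$ and $s=h+2,\dots,h+r+1$. These are $k$ distinct integers in $[1,n]$, so $A$ is $k$-regular.

Since $\mathbf q_{i+h}=\mathbf q_i$, adding (1) for $i$ and for $i+h$ gives
$$A\mathbf d_i=\mathbf d_{i+1}. \tag{2}$$
Hence $A\mathbf q_i=\mathbf q_{i+1}$, and applying $A$ to (1) gives
$$A^2\mathbf e_i=\mathbf e_{i+2}+\mathbf q_{i+1}+\mathbf q_{i+1}=\mathbf e_{i+2}. \tag{3}$$

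As $h$ is even, (3) shows that $\mathbf d_0=\mathbf e_0+A^h\mathbf e_0\in W$. By (2), $W$ contains every $\mathbf d_i$, and hence every $\mathbf q_i$. By (1), $\mathbf e_i\in W$ now implies $\mathbf e_{i+1}\in W$. So $W=F_2^n$, and Lemma 2.2 applies. ∎

**Example 3.2.** For $n=8$ and $k=5$, the update rule is
$$x_i(t+1)=x_{i-1}(t)\oplus\big(x_{i-2}(t)\oplus x_{i-6}(t)\big)\oplus\big(x_{i-3}(t)\oplus x_{i-7}(t)\big).$$
The proof gives $\mathbf d_i=(A^i+A^{i+4})\mathbf e_0$, so
$$\mathbf e_1=A\mathbf e_0+\mathbf d_2+\mathbf d_3=(A+A^2+A^3+A^6+A^7)\mathbf e_0.$$
Since $A^8=I$, the signals $(u(0),\dots,u(7))=(1,1,0,0,1,1,1,0)$ lead from any state $\mathbf a$ to $\mathbf a+\mathbf e_1$.

To handle even degrees, note that $A$ and $A+I$ have the same invariant subspaces. Therefore
$$W(A+I)=W(A). \tag{4}$$

**Corollary 3.3.** *Let $n$ be a positive multiple of $4$ and let $1\le k<n$. Then some $n$-node $k$-$k$-XOR-BN is controllable from one node.*

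**Proof:** It remains to treat $k=2r+2\le n-2$. In this case $h+r+1<n$, so the $(2r+1)$-regular matrix $A$ in (1) has zero diagonal. Hence $A+I$ is $k$-regular, and $W(A+I)=F_2^n$ by (4). ∎

**Remark 3.4.** The networks of [1] do not work for every multiple of $4$. For $k=3$, their matrix is $I+P+P^2$ with $P$ a cyclic shift. When $n=12$, this matrix annihilates both $110110110110$ and $011011011011$, so its rank is at most $10$. The states reachable from $\mathbf 0$ with one control node then lie in a subspace of dimension at most $11$.

## 4 Networks of Arbitrary Size

Three cases remain: $n\equiv2\pmod4$ with $k\le n-2$, odd $n$ with $k\le n-2$, and $k=n-1$. In the first two, we arrange $2h$ nodes in pairs. We denote their unit vectors by $\mathbf e_i,\mathbf e_i'$ for $0\le i<h$ and put $\mathbf d_i:=\mathbf e_i+\mathbf e_i'$, with subscripts now taken modulo $h$.

### 4.1 Twice an Odd Number of Nodes

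**Proposition 4.1.** *Let $n=2h$ with $h\ge3$ odd, and let $2\le k\le n-2$. Then some $k$-regular $A\in F_2^{n\times n}$ satisfies $W(A)=F_2^n$.*

**Proof:** By (4), it suffices to find, for each $r\in[0,h-2]$, a $(2r+1)$-regular $A$ with zero diagonal and $W=F_2^n$.

*Step 1: choosing which pairs to join.* Call $j-i\in\mathbb Z_h$ the *offset* of an arc $i\to j$. We construct a digraph $G_r$ on $\mathbb Z_h$ such that

- all in-degrees and out-degrees equal $r$;
- no arc has offset $0$ or $1$;
- for each other offset, the number of arcs with that offset has the parity of $r$.

Suppose that $r$ is even, so $r\le h-3$. Place the residues around a circle in the order
$$0,\ 1,\ -1,\ 2,\ -2,\ \dots,\ \tfrac{h-1}2,\ -\tfrac{h-1}2.$$
Any two distinct residues with sum $0$ or $1$ are neighbours in this order. Join two residues whenever their distance around the circle lies in $[2,r/2+1]$. As $r/2+1\le(h-1)/2$, this gives a simple $r$-regular graph. Replace each edge $\{a,b\}$ by the two arcs $-a\to b$ and $-b\to a$. Both have offset $a+b\notin\{0,1\}$, so the resulting digraph has the three properties.

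If $r$ is odd, take all arcs with offset in $\{2,\dots,h-1\}$ that are not in $G_{h-2-r}$. The properties hold because $h-2-r$ is even and there are $h$ possible arcs of each offset.

*Step 2: the network.* Let $\Pi$ be the permutation matrix that sends $(\mathbf e_i,\mathbf e_i')$ to $(\mathbf e_{i+1},\mathbf e_{i+1}')$, except that for even $r$ it sends $(\mathbf e_{h-1},\mathbf e_{h-1}')$ to $(\mathbf e_0',\mathbf e_0)$. Let $\mathbf q_i$ be the sum of the $\mathbf d_j$ over the arcs $i\to j$ of $G_r$, and put
$$A\mathbf e_i:=\Pi\mathbf e_i+\mathbf q_i,\qquad A\mathbf e_i':=\Pi\mathbf e_i'+\mathbf q_i.$$
By the first two properties, $A$ is $(2r+1)$-regular and has zero diagonal. As before, $A\mathbf d_i=\mathbf d_{i+1}$. Therefore
$$A^h\mathbf e_0=\Pi^h\mathbf e_0+\sum_{i=0}^{h-1}A^{h-1-i}\mathbf q_i=\Pi^h\mathbf e_0+\sum_{(i\to j)\in G_r}\mathbf d_{j-i-1}. \tag{5}$$

*Step 3: controllability.* Let $\mathbf c:=\mathbf e_0+A^h\mathbf e_0\in W$. If $r$ is even, the last sum in (5) vanishes and $\mathbf c=\mathbf d_0$.

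If $r$ is odd, then $\mathbf c=\mathbf d_1+\dots+\mathbf d_{h-2}$. So $W$ contains $\mathbf c+A\mathbf c=\mathbf d_{h-1}+\mathbf d_1$, and hence every $\mathbf d_i+\mathbf d_{i+2}$. Since $h$ is odd, all the $\mathbf d_i$ are congruent modulo $W$. As $\mathbf c$ is the sum of an odd number of them, again $\mathbf d_0\in W$.

In both cases $W$ contains every $\mathbf d_i$ and every $\mathbf q_i$. It therefore contains $\mathbf e_1,\dots,\mathbf e_{h-1}$ in turn, and also $\mathbf e_i'=\mathbf e_i+\mathbf d_i$. ∎

### 4.2 An Odd Number of Nodes

**Proposition 4.2.** *Let $n=2h+1\ge5$ and $2\le k\le n-2$. Then some $k$-regular $A\in F_2^{n\times n}$ satisfies $W(A)=F_2^n$.*

**Proof:** By (4), it suffices to find, for each $r\in[1,h-1]$, a $(2r+1)$-regular $A$ with all diagonal entries equal to $1$ and $W=F_2^n$. Indeed, $A+I$ is then $2r$-regular.

*Step 1: the network.* We name nodes by their unit vectors. Put $\mathbf q_i:=\mathbf d_i+\sum_{j=2}^{r}\mathbf d_{i+j}$. The rules
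$$\mathbf e_i\mapsto\mathbf e_{i+1}+\mathbf q_i,\qquad\mathbf e_i'\mapsto\mathbf e_{i+1}'+\mathbf q_i$$
define a $(2r+1)$-regular network on $2h$ nodes with a self-loop at every node. Select the edge $\mathbf e_{h-1}\to\mathbf e_0$, the edges $\mathbf e_i\to\mathbf e_{i+2}$ for $0\le i\le r-2$, and their primed copies. These $2r$ edges have distinct tails and distinct heads, and none is a self-loop.

Add a node $\mathbf z$ with a self-loop, and replace each selected edge $\mathbf v\to\mathbf w$ by $\mathbf v\to\mathbf z\to\mathbf w$. The resulting matrix $A$ is $(2r+1)$-regular with all diagonal entries equal to $1$. Let $\delta_i=1$ if $i\le r-2$ and $\delta_i=0$ otherwise; note that $\delta_i=1$ implies $i+2\le h-1$. For $0\le i\le h-2$ we have
$$
\begin{aligned}
A\mathbf e_i&=\mathbf e_{i+1}+\delta_i(\mathbf e_{i+2}+\mathbf z)+\mathbf q_i, &\qquad A\mathbf e_{h-1}&=\mathbf z+\mathbf q_{h-1},\\
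A\mathbf d_i&=\mathbf d_{i+1}+\delta_i\mathbf d_{i+2}, & A\mathbf d_{h-1}&=\mathbf 0,\\
A\mathbf z&=\mathbf z+\mathbf q_0.
\end{aligned}\tag{6}
$$

*Step 2: $F_2^n=W+\operatorname{Im}A^{2h}$.* By the second line of (6), $\operatorname{Im}A$ contains $\mathbf d_{h-1},\dots,\mathbf d_1$ in turn. The term $\mathbf d_0$ occurs in $\mathbf q_0$ but not in $\mathbf q_{h-1}$. So the formula for $A\mathbf e_{h-1}$ gives $\mathbf z\in\operatorname{Im}A$, and the formula for $A\mathbf z$ then gives $\mathbf d_0\in\operatorname{Im}A$. The first line now gives $\mathbf e_{h-1},\dots,\mathbf e_1\in\operatorname{Im}A$ in turn.

Since $\mathbf e_0\in W$, we obtain $F_2^n=W+\operatorname{Im}A$. Applying $A^t$ yields $\operatorname{Im}A^t\subseteq W+\operatorname{Im}A^{t+1}$ for all $t$, and the claim follows by induction.

*Step 3: $\operatorname{Im}A^{2h}\subseteq W$.* The subspace $Z:=\operatorname{Span}\{\mathbf z,\mathbf d_0,\dots,\mathbf d_{h-1}\}$ is invariant under $A$. Modulo $Z$, the matrix $A$ sends each $\mathbf e_i$ to a sum of vectors $\mathbf e_j$ with $i<j\le h-1$. Hence $\operatorname{Im}A^h\subseteq Z$. By (6), $A^h\mathbf d_i=\mathbf 0$ for all $i$, so $\operatorname{Im}A^{2h}\subseteq\{\mathbf 0,A^h\mathbf z\}$.

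Every column of $A$ has an odd number of ones, so $A$ preserves the sum of the coordinates of a vector. Thus $A^{2h}\mathbf e_0\ne\mathbf 0$, which forces $A^h\mathbf z=A^{2h}\mathbf e_0\in W$.

Steps 2 and 3 together give $W=F_2^n$. ∎

### 4.3 Degree $n-1$ and the General Theorem

For odd $n$, the next proposition and its matrix are from [2, Theorem 3.12]. We include a proof to keep the paper self-contained.

**Proposition 4.3.** *For every $n\ge3$, some $(n-1)$-regular $A\in F_2^{n\times n}$ satisfies $W(A)=F_2^n$.*

**Proof:** Let $\mathbf 1$ be the all-ones vector. For any permutation matrix $\Pi$, the rule $A\mathbf e_i:=\mathbf 1+\Pi\mathbf e_i$ defines an $(n-1)$-regular matrix.

If $n$ is odd, let $\Pi$ permute all $n$ unit vectors cyclically. Then $A\mathbf 1=\mathbf 0$, so $A^t\mathbf e_0=\mathbf 1+\Pi^t\mathbf e_0$ for $t\ge1$. Taking $t=n$ gives $\mathbf 1\in W$, and then every $\mathbf e_i$ lies in $W$.

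If $n$ is even, let $\Pi$ permute $\mathbf e_0,\dots,\mathbf e_{n-2}$ cyclically and fix $\mathbf e_{n-1}$. Then $A\mathbf 1=\mathbf 1$, so $A^2=\Pi^2$. Since $n-1$ is odd, $W$ contains $\mathbf e_0,\dots,\mathbf e_{n-2}$. It also contains $\mathbf 1=A\mathbf e_0+\Pi\mathbf e_0$, and hence $\mathbf e_{n-1}$. ∎

**Theorem 4.4.** *For all integers $n>k\ge2$, some $n$-node $k$-$k$-XOR-BN is controllable from one node.*

**Proof:** If $4\mid n$, this is Corollary 3.3. Otherwise, one of Propositions 4.1, 4.2 and 4.3 gives a $k$-regular matrix with $W=F_2^n$, and Lemma 2.2 applies. ∎

## 5 Conclusion

The one-control-node theorem of [1] follows from the two identities $A\mathbf d_i=\mathbf d_{i+1}$ and $A^2\mathbf e_i=\mathbf e_{i+2}$ for the network (1). The only property of $2^m$ that this proof needs is divisibility by $4$. Variants of the pairing, together with a direct construction for $k=n-1$, show that one control node suffices for some $n$-node $k$-$k$-XOR-BN whenever $n>k\ge2$.

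Two questions remain. Firstly, Theorem 4.4 uses several constructions, and it would be interesting to have a single one covering all $n$ and $k$. Secondly, some of our networks have self-loops, and one may ask for which pairs $(n,k)$ these can be avoided.
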